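# How Many Points Are Enough: Sharp Sampling Thresholds for the Cumulative Local Density of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that predict Kohn–Sham Hamiltonians can be trained by matching the cumulative local density of states (LDOS). Sun et al. (2026) proved that this observable determines a non-degenerate $n\times n$ Hamiltonian and responds to every first-order error, provided that it is known on all of space and on an interval of energies. The training loss, however, sees only a grid of $m$ points and $K$ energies. We determine how large this grid must be.

For every non-degenerate reference and any $2n-1$ energies, exactly $n-1$ generic points are needed to see every first-order error, and exactly $n$ to identify the Hamiltonian. Identifying all such references with one point set takes exactly $2n-2$. For almost every reference, in any Gaussian basis, and for any $K\ge(n+2)/4$ prescribed energies,
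$$m_K=\max\Big\{n,\ \Big\lceil \frac{n(n+1)}{2K}\Big\rceil\Big\}$$
generic points see every first-order error, whereas fewer points do not identify the Hamiltonian. If also $K-1\ge(n+2)/4$, one more point gives global identifiability once one of the energies is drawn at random. For molecular bases that satisfy a separation condition, the same formula holds for much smaller $K$. In particular, the $256\times64$ grid used on the QH9 benchmark generically has no blind direction if and only if $n\le180$.

## 1 Introduction

In a basis of $n$ atomic orbitals, Kohn–Sham density functional theory (Kohn & Sham, 1965) describes a molecule by a symmetric matrix with $D=n(n+1)/2$ independent entries. Neural networks can predict this Hamiltonian from the geometry (Yu et al., 2023). The prediction is then used through its eigenpairs, so a training loss should be sensitive to them and should leave no error unpenalized.

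Sun et al. (2026) proposed such a loss. It compares the cumulative LDOS $N(\mathbf r,E)$ of the prediction with that of the reference. Parts (ii) and (iii) of their main theorem state that, for a non-degenerate reference, the first-order response of $N$ is injective and $N$ determines the Hamiltonian. Both parts require $N$ on $\mathbb R^3\times I$, where $I$ is an open energy interval. Their loss uses 256 points and 64 energies, and they point out that the theorem does not extend to this sample.

Two difficulties stand in the way of a finite version. First, products of basis functions are linearly dependent in standard bases, so an energy slice cannot be inverted on its own. Second, the samples of a grid share their points and energies. General identification theorems (Sontag, 1996; Alberti et al., 2026) show that $D+1$ independent random samples suffice, but each of those samples has its own point. At the median QH9 size, $n=171$, they therefore ask for 14,707 points. They do not say whether a point read at $K$ energies is worth $K$ samples.

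We show that it is, as soon as there are at least $n$ points. For a generic reference with $n=171$ and $K=64$, 231 points suffice and 229 do not. This paper makes three contributions.

- **Problem.** We isolate two ways in which a grid loses information: it may have fewer than $n$ points, or fewer than $D$ samples (Sec. 3.1).
- **Solution.** Under the hypotheses of Sun et al., we replace the continuum by a finite grid with the optimal number of points (Sec. 3.2). For generic references, we show that the two obstructions are the only ones over a wide range of $K$ (Sec. 3.3).
- **Results and implications.** We obtain a formula for the size of the sample, and the exact basis size at which the published grid becomes too small (Sec. 4).

## 2 Background

**Notation.** Throughout, $n\ge2$ and $D=n(n+1)/2$. Stars denote the reference and hats the prediction. Reference orbitals are written without a star. "Almost every" refers to Lebesgue measure, or to Haar measure for orthonormal bases.

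**Kohn–Sham Hamiltonians.** Let $\phi_1,\dots,\phi_n$ be linearly independent real Gaussian-type functions on $\mathbb R^3$, with span $\mathcal U$ and overlap matrix $\mathbf S$. A Hamiltonian is any real symmetric $n\times n$ matrix $\mathbf H$. Its energies $\varepsilon_i$ and orbitals $\psi_i=\sum_\mu C_{\mu i}\phi_\mu$ are defined by
$$\mathbf H\mathbf C=\mathbf S\mathbf C\operatorname{diag}(\boldsymbol\varepsilon),\qquad \mathbf C^\top\mathbf S\mathbf C=\mathbf I .$$
The orbitals form an $L^2$-orthonormal basis of $\mathcal U$. Conversely, any orthonormal basis together with any real energies defines a Hamiltonian. We do not assume that the energies are sorted, and we call $\mathbf H$ *non-degenerate* if they are distinct.

**The cumulative LDOS loss.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\sigma>0$. Following Sun et al., put
$$N[\mathbf H](\mathbf r,E)=\sum_{i=1}^n\psi_i(\mathbf r)^2\,\Phi\Big(\frac{E-\varepsilon_i}{\sigma}\Big).$$
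A *grid* consists of points $\mathbf r_1,\dots,\mathbf r_m$ and distinct energies $E_1,\dots,E_K$. With arbitrary weights $w_a>0$, its loss is
$$\mathcal L(\hat{\mathbf H})=\sum_{a=1}^m\sum_{k=1}^K w_a\Big(N[\hat{\mathbf H}](\mathbf r_a,E_k)-N[\mathbf H^\star](\mathbf r_a,E_k)\Big)^2 .$$
A *twin* is a Hamiltonian $\hat{\mathbf H}\ne\mathbf H^\star$, degenerate or not, with the same samples as $\mathbf H^\star$. The grid *identifies* $\mathbf H^\star$ if there is no twin. A *blind direction* is a nonzero symmetric matrix in the kernel of the derivative of the samples at $\mathbf H^\star$.

**Shells.** A molecular basis is a union of shells. A shell centred at $\mathbf R$ consists of polynomials multiplied by one fixed finite combination of Gaussians $e^{-\alpha|\mathbf r-\mathbf R|^2}$. It is an *$s$-shell* if the polynomials are constant. Assign to each shell the vector $\kappa=(\alpha,\alpha\mathbf R)\in\mathbb R^4$, where $\alpha$ is its smallest exponent. We call the basis *separated* if $\kappa_a+\kappa_b=\kappa_c+\kappa_d$ holds only when $\{a,b\}=\{c,d\}$.

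This is a finite condition that can be checked directly. It holds for almost every geometry if, on each atom, the numbers $\alpha$ have distinct pairwise sums, repetitions included. Indeed, comparing the coefficients of the nuclear positions shows that no forbidden equality then holds identically.

## 3 Sampling the Cumulative LDOS

We begin with the obstructions (Sec. 3.1). We then treat every non-degenerate reference (Sec. 3.2), and finally find the trade-off between points and energies for generic references (Sec. 3.3). All proofs are in Appendix A.

### 3.1 Where a grid loses information

Put $\mathbf A=\mathbf S^{-1/2}\mathbf H\mathbf S^{-1/2}$ and $\mathbf v(\mathbf r)=\mathbf S^{-1/2}(\phi_1(\mathbf r),\dots,\phi_n(\mathbf r))^\top$. If $\mathbf u_i$ are orthonormal eigenvectors of $\mathbf A$, then $\psi_i=\mathbf u_i^\top\mathbf v$ and
$$N[\mathbf H](\mathbf r,E)=\mathbf v(\mathbf r)^\top\,\Phi\big((E\mathbf I-\mathbf A)/\sigma\big)\,\mathbf v(\mathbf r).\tag{1}$$
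An orthogonal map that fixes every $\mathbf v(\mathbf r_a)$ is therefore invisible at all energies. This gives the first obstruction. Counting samples gives the second.

**Proposition 3.1 (Two obstructions).**

(a) *Too few points.* Let $\mathbf H^\star$ be non-degenerate. If $m\le n-2$, every grid has a blind direction. If $m\le n-1$, then for almost every choice of points there is a twin, whatever the energies.

(b) *Too few samples.* If $mK<D$, then on every grid every $\mathbf H^\star$ has a blind direction, and almost every $\mathbf H^\star$ has a continuum of twins.

### 3.2 From the continuum to $n$ points

**Theorem 3.2 (Point thresholds).** Fix any $K\ge2n-1$ distinct energies and any non-degenerate $\mathbf H^\star$. For almost every choice of $m$ points:

(i) *No blind direction.* The grid has no blind direction at $\mathbf H^\star$ if and only if $m\ge n-1$.

(ii) *Identifiability.* The grid identifies $\mathbf H^\star$ if and only if $m\ge n$.

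(iii) *One grid for all references.* The grid identifies all non-degenerate Hamiltonians simultaneously if and only if $m\ge2n-2$.

The energies may be taken in any interval, so (i) and (ii) contain the two continuum statements of Sun et al. under the same hypotheses. The reason so few points suffice is that the samples at a point give $|\psi_i(\mathbf r_a)|$ for every orbital at once. The missing signs are then fixed by the kernel $\sum_i\psi_i(\mathbf r)\psi_i(\mathbf r')$, which does not depend on the Hamiltonian.

**Remark 3.3 (Non-degeneracy cannot be dropped).** Suppose that an atom at the origin carries two $p$-shells, as carbon does in def2-SVP. After orthonormalizing the radial parts, the functions $a=xR_1$, $b=yR_1$, $c=xR_2$, $d=yR_2$ are orthonormal. They satisfy $ad=bc$, an identity noted by Sun et al. The orthogonal planes $\operatorname{span}\{a+d,b-c\}$ and $\operatorname{span}\{a-d,b+c\}$ therefore have the same density, $\frac12(a^2+b^2+c^2+d^2)$. Make them eigenspaces with different energies. Exchanging the two energies changes $\mathbf H$ and leaves $N$ unchanged on all of $\mathbb R^3\times\mathbb R$.

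### 3.3 The trade-off between points and energies

Training uses far fewer than $2n-1$ energies. By Proposition 3.1, identifying a generic reference from $K$ energies needs at least
$$m_K=\max\{n,\ \lceil D/K\rceil\}$$
generic points. Our main result matches this bound.

**Definition 3.4 (Admissible number of energies).** An integer $K\ge1$ is *admissible* if one of the following holds:

(A) $4K\ge n+2$;

(B) the basis is separated and has at least $n/K+4\sqrt K$ $s$-shells.

**Theorem 3.5 (Grid threshold).** Let $K$ be admissible, and fix any distinct energies $E_1,\dots,E_K$.

(i) *No blind direction.* If $m\ge m_K$, then for almost every $(\mathbf H^\star,\mathbf r_1,\dots,\mathbf r_m)$ there is no blind direction, and all zeros of $\mathcal L$ are isolated.

(ii) *Identifiability.* Let $m\ge m_K+1$, and let $K-1$ be admissible as well. Keep $E_1,\dots,E_{K-1}$ fixed. Then for almost every $(\mathbf H^\star,\mathbf r_1,\dots,\mathbf r_m,E_K)$ the grid identifies $\mathbf H^\star$. Moreover, on each bounded set of predictions there is $c>0$ with
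$$\mathcal L(\hat{\mathbf H})\ge c\,\|\hat{\mathbf H}-\mathbf H^\star\|_F^2 .$$

(iii) *Optimality.* If $m<m_K$, then for almost every $(\mathbf H^\star,\mathbf r_1,\dots,\mathbf r_m)$ there is a twin.

**Remark 3.6 (The range of $K$).** Condition (A) is the weakest condition on $K$ that works for every basis. For the basis $x^ie^{-|\mathbf r|^2}$, $0\le i<n$, all slices of $N$ lie in a space of dimension $2n-1$. If $4K\le n+1$, then $K(2n-1)<D$, and there are blind directions however many points are used.

Condition (B) goes further for molecules. In def2-SVP for H, C, N, O and F, at least $3n/14$ of the functions are $s$-functions. So $K=64$ satisfies (A) for $n\le254$ and, when the basis is separated, (B) for $n\ge162$.

The proof of (i) groups the $D$ products $\psi_iψ_j$ into *stars* $\{\psi_i\psi_j:j\le i\}$, of sizes $1,\dots,n$. It has three steps.

1. Sending the orbital energies to complex infinity, one after another, makes the Jacobian equivalent to a block-diagonal matrix with $K$ blocks of $m$ rows. Each star can be placed in any block.
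2. The sizes $1,\dots,n$ can be packed into $K$ bins of capacity $m_K$.
3. For a generic orthonormal basis, the products in one bin are linearly independent, although the full set of products need not be.

**Implications.** Points and energies can be exchanged at the rate that the dimension count predicts, down to $m=n$. At that end, $n$ points and $\lceil(n+1)/2\rceil$ energies leave no blind direction. Whenever $D/K\ge n$, part (ii) identifies the Hamiltonian from fewer than $D+2K$ samples.

## 4 Consequences for QH9

Sun et al. use $m=256$ and $K=64$. They also *anchor* the grid: $E_k=\mu+e_k$, where the offsets $e_k$ are fixed and $\mu$ is the midpoint of the reference HOMO and LUMO energies. The energies then depend on $\mathbf H^\star$, which needs a short additional argument.

**Corollary 4.1 (The $256\times64$ grid).** Take any basis and any 64 distinct energies, fixed or anchored. For almost every reference and almost every choice of 256 points, there is no blind direction if and only if $n\le180$. With 63 fixed energies and almost every 64th, the grid generically identifies the reference if and only if $n\le180$.

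The table evaluates the threshold at the basis sizes reported by Sun et al. and on both sides of the transition.

| basis size $n$ | points in the general bound, $D+1$ | threshold $m_{64}$ | 256 points suffice |
|---|---:|---:|:-:|
| 141 (5th percentile) | 10,012 | 157 | yes |
| 171 (median) | 14,707 | 230 | yes |
| 180 | 16,291 | 255 | yes |
| 181 | 16,472 | 258 | no |
| 196 (95th percentile) | 19,307 | 302 | no |
| 226 (largest) | 25,652 | 401 | no |

The transition lies inside the benchmark, and 402 points cover every basis size in it. Sun et al. observed numerically that some directions are unresolved on 256 points. For $n\ge181$ such directions exist exactly. For $n\le180$ and generic data, they correspond to singular values that are small but nonzero.

## 5 Related Work

**The cumulative LDOS.** The loss and the continuum theorem are due to Sun et al. (2026), which is the closest earlier work. Their proof separates the orbitals through the linear independence of the energy profiles. Lemma A.1 is a finite version of that step.

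**Identification from finitely many samples.** For analytic models with $d$ parameters, Sontag (1996, 2002) showed that $d+1$ generic experiments identify a given parameter and $2d+1$ identify all parameters, whenever the full data do. Alberti et al. (2026) extend this to wider model classes, and Gesmundo et al. (2025) prove an algebraic counterpart. Alberti et al. also ask whether vector-valued outputs allow fewer experiments. Theorem 3.5 answers this for the present model, where an experiment is a point and its output has $K$ entries. Our passage from part (i) to part (ii) removes countably many twins by a generic measurement, as in Sontag (2026).

**Phase retrieval and inverse spectral problems.** The proof of Theorem 3.2(iii) adapts the splitting argument of Balan et al. (2006), who showed that real phase retrieval needs $2n-1$ vectors. Normalization of the orbitals saves one. Duda (2008) argued informally that the diagonals of the first $n$ powers determine a generic symmetric matrix, which is close in spirit to Theorem 3.2(ii). Maciążek & Smilansky (2021) recover a symmetric matrix from the spectra of nested minors together with sign data.

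**Products of basis functions.** Harriman (1986) showed how linear dependence among orbital products limits the recovery of a density matrix from a density. Lemma A.5 uses the Horace method of Hirschowitz (1985) and a degeneration to a chain of lines, both familiar from maximal rank problems for curves (Larson, 2017). Lemma A.3 is an inequality form of the partition theorem of Straight & Schillo (1979); see also Büchel et al. (2018).

## 6 Conclusion

The guarantees of the cumulative LDOS survive sampling on a finite grid. With enough energies, $n$ points identify a non-degenerate Hamiltonian. With an admissible number $K$ of energies, a generic Hamiltonian needs $\max\{n,\lceil D/K\rceil\}$ points, up to one extra point for global uniqueness. For fixed $K$, the sample should therefore grow quadratically with the basis. Appendix B lists what remains open.

## A Proofs

Rescale the energies so that $\sigma=1$, and write $\mathbf v_a=\mathbf v(\mathbf r_a)$. Since $\Phi$ is entire, (1) shows that $N$ is real-analytic jointly in $(\mathbf H,\mathbf r,E)$.

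We use two standard facts throughout. First, a nonzero real-analytic function on a connected analytic manifold vanishes only on a null set. Second, as a consequence, $T$ linearly independent analytic functions on $\mathbb R^3$ have linearly independent value vectors at almost every $m\ge T$ points. In particular, for almost every choice of points, any $n$ or fewer of the $\mathbf v_a$ are independent.

### A.1 The obstructions

**Proof of Proposition 3.1.** (a) By (1), $\mathbf O\mathbf A^\star\mathbf O^\top$ has the same samples as $\mathbf A^\star$ whenever $\mathbf O$ is orthogonal and fixes every $\mathbf v_a$.

If $m\le n-2$, some antisymmetric $\boldsymbol\Omega\neq0$ annihilates every $\mathbf v_a$. Taking $\mathbf O=e^{t\boldsymbol\Omega}$ shows that $[\boldsymbol\Omega,\mathbf A^\star]$ is in the kernel of the derivative. This commutator is nonzero, because a matrix that commutes with the non-degenerate $\mathbf A^\star$ is symmetric.

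If $m\le n-1$, take a unit vector $\mathbf w$ orthogonal to every $\mathbf v_a$ and put $\mathbf O=\mathbf I-2\mathbf w\mathbf w^\top$. This gives a twin unless $\mathbf w$ is an eigenvector of $\mathbf A^\star$. In that case some $\psi_i(\mathbf r_1)=0$, which happens only on a null set.

(b) The derivative has rank at most $mK<D$. The rank is maximal on an open set of full measure. There, the constant rank theorem gives fibres of positive dimension. ∎

### A.2 The point thresholds

For a perturbation $\delta\mathbf H$ of a non-degenerate reference, put $\boldsymbol\Delta=\mathbf C^{\star\top}\delta\mathbf H\,\mathbf C^\star$. First-order perturbation theory gives
$$\delta N=\sum_i\Big[2\psi_i\,\delta\psi_i\,\Phi(E-\varepsilon^\star_i)-\Delta_{ii}\psi_i^2\,\varphi(E-\varepsilon_i^\star)\Big],\qquad \delta\psi_i=\sum_j\Omega_{ij}\psi_j ,\tag{2}$$
where $\Omega_{ij}=\Delta_{ij}/(\varepsilon_i^\star-\varepsilon_j^\star)$ for $i\ne j$ and $\Omega_{ii}=0$. The matrix $\boldsymbol\Omega$ is antisymmetric.

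**Lemma A.1 (One point).** Let $K\ge2n-1$, and fix $\mathbf r$.

(a) If $N[\hat{\mathbf H}](\mathbf r,E_k)=N[\mathbf H^\star](\mathbf r,E_k)$ for all $k$, then the measures $\sum_i\hat\psi_i(\mathbf r)^2\delta_{\hat\varepsilon_i}$ and $\sum_i\psi_i(\mathbf r)^2\delta_{\varepsilon^\star_i}$ are equal.

(b) If $\mathbf H^\star$ is non-degenerate and $\delta N(\mathbf r,E_k)=0$ for all $k$, then $\psi_i(\mathbf r)\,\delta\psi_i(\mathbf r)=0$ and $\Delta_{ii}\psi_i(\mathbf r)^2=0$ for all $i$.

*Proof.* Let $G(E)$ be the difference of the two functions in (a), or $\delta N(\mathbf r,E)$ in (b). Then $G\to0$ as $E\to\pm\infty$. At $+\infty$ this follows from $\sum_i\hat\psi_i^2=|\mathbf v|^2=\sum_i\psi_i^2$ in (a), and from the antisymmetry of $\boldsymbol\Omega$ in (b). By Rolle's theorem, $G'$ has at least $K+1\ge2n$ real zeros.

Now $G'/\varphi=\sum_\lambda P_\lambda(E)e^{\lambda E}$, with distinct real $\lambda$ and polynomials $P_\lambda$. There are at most $2n$ constant polynomials in (a), and $n$ polynomials of degree at most one in (b). Unless all $P_\lambda$ vanish, such a sum has fewer than $\sum_{P_\lambda\neq0}(1+\deg P_\lambda)\le2n$ real zeros (Pólya & Szegő, 1976). So all $P_\lambda$ vanish, which is the claim. ∎

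**Proof of Theorem 3.2.** The necessity in (i) and (ii) is Proposition 3.1(a). For sufficiency in these two parts, we may assume that all $\psi_i(\mathbf r_a)\ne0$.

(i) Suppose that $\delta N$ vanishes on the grid. By Lemma A.1(b), $\Delta_{ii}=0$ for all $i$, and $\boldsymbol\Omega$ annihilates each vector $(\psi_j(\mathbf r_a))_j$. These vectors span a space of dimension at least $n-1$. An antisymmetric matrix has even rank, so $\boldsymbol\Omega=0$ and hence $\boldsymbol\Delta=0$.

(ii) For nonempty $J\subseteq\{1,\dots,n\}$, the analytic function $\sum_{i\in J}\psi_i(\mathbf r)\psi_i(\mathbf r')$ is nonzero, as one sees at $\mathbf r'=\mathbf r$. Hence, for almost every choice of points,
$$\sum_{i\in J}\psi_i(\mathbf r_a)\psi_i(\mathbf r_b)\ne0\qquad\text{for all }a\ne b\text{ and }J\neq\emptyset.\tag{3}$$
Let $\mathcal L(\hat{\mathbf H})=0$. By Lemma A.1(a), $\hat{\mathbf H}$ has the $n$ distinct energies $\varepsilon_i^\star$, and $\hat\psi_i(\mathbf r_a)=s_{ia}\psi_i(\mathbf r_a)$ with signs $s_{ia}$. We have
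$$\sum_i\hat\psi_i(\mathbf r_a)\hat\psi_i(\mathbf r_b)=\mathbf v_a^\top\mathbf v_b=\sum_i\psi_i(\mathbf r_a)\psi_i(\mathbf r_b).$$
So the sum in (3) vanishes for $J=\{i:s_{ia}\ne s_{ib}\}$, and this set must be empty. Thus $s_{ia}$ does not depend on $a$. Since the $\mathbf v_a$ span $\mathbb R^n$, we get $\hat{\mathbf u}_i=\pm\mathbf u_i$, and $\hat{\mathbf H}=\mathbf H^\star$.

(iii) For sufficiency, take $m=2n-2$. Split the $\mathbf v_a$ into two groups of $n-1$, forming the columns of matrices $\mathbf V$ and $\mathbf V'$. The function $\det(\mathbf V^\top\mathbf V')$ is analytic in the points. It is positive when the two groups coincide and $\mathbf V$ has full rank. So for almost every choice of points it is nonzero for all splittings, and any $n$ of the $\mathbf v_a$ are independent. Neither condition involves the reference.

Let $\mathbf H^\star$ be any non-degenerate Hamiltonian, and let $\mathcal L(\hat{\mathbf H})=0$. Each $\psi_i$ is nonzero at some sample point. By Lemma A.1(a), the energies agree and $(\hat{\mathbf u}_i^\top\mathbf v_a)^2=(\mathbf u_i^\top\mathbf v_a)^2$ for all $i$ and $a$. Fix $i$. Each $\mathbf v_a$ is then orthogonal to one of $\mathbf w_\pm=\hat{\mathbf u}_i\pm\mathbf u_i$, and $\mathbf w_+\perp\mathbf w_-$.

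Suppose that both $\mathbf w_\pm$ are nonzero. Each is orthogonal to at most $n-1$ of the $\mathbf v_a$, so there is a splitting in which the columns of $\mathbf V$ span $\mathbf w_+^\perp$ and those of $\mathbf V'$ span $\mathbf w_-^\perp$. Then $\mathbf w_+=\mathbf V'\mathbf x$ for some $\mathbf x\ne0$, and $\mathbf V^\top\mathbf V'\mathbf x=0$, a contradiction. Hence $\hat{\mathbf u}_i=\pm\mathbf u_i$ for all $i$.

For necessity, let $m\le2n-3$. Split the $\mathbf v_a$ into groups of at most $n-1$ and at most $n-2$. Choose a unit vector $\mathbf w$ orthogonal to the first group, and a unit vector $\mathbf w'$ orthogonal to the second group and to $\mathbf w$. The orthonormal vectors $\mathbf u_{1,2}=(\mathbf w\pm\mathbf w')/\sqrt2$ satisfy $(\mathbf u_1^\top\mathbf v_a)^2=(\mathbf u_2^\top\mathbf v_a)^2$ for all $a$. Take any non-degenerate reference with these two eigenvectors. Exchanging their energies gives a twin. ∎

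### A.3 Decoupling the energies

Fix an orthonormal basis $\psi_1,\dots,\psi_n$ of $\mathcal U$ and a grid. Let $\mathbf y_{ij}\in\mathbb R^m$ hold the values of $\psi_i\psi_j$ at the points. Put $f_E(\lambda)=\Phi(E-\lambda)$, and let $f_E[\lambda,\lambda']$ be its divided difference, with $f_E[\lambda,\lambda]=f_E'(\lambda)$. The Daleckii–Krein formula (Bhatia, 1997) gives
$$\delta N=\sum_{i,j}f_E[\varepsilon_i,\varepsilon_j]\,\Delta_{ij}\,\psi_i\psi_j .$$
So there is no blind direction exactly when the $mK\times D$ matrix $\mathbf J(\boldsymbol\varepsilon)$ with columns
$$\big(f_{E_k}[\varepsilon_i,\varepsilon_j]\big)_{k=1}^K\otimes\mathbf y_{ij},\qquad j\le i,$$
has independent columns. Its entries are entire functions of $\boldsymbol\varepsilon\in\mathbb C^n$.

**Lemma A.2 (Decoupling).** Let $B_1,\dots,B_K$ partition $\{1,\dots,n\}$, with empty parts allowed. Suppose that, for each $k$, the vectors $\mathbf y_{ij}$ with $i\in B_k$ and $j\le i$ are independent. Then $\mathbf J(\boldsymbol\varepsilon)$ has independent columns for almost every $\boldsymbol\varepsilon\in\mathbb R^n$. If $1$ and $2$ lie in the same part, this also holds for almost every $\boldsymbol\varepsilon$ in the hyperplane $\varepsilon_1+\varepsilon_2=0$.

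*Proof.* Put $\boldsymbol\omega(\xi)=(e^{E_k\xi-E_k^2/2})_{k=1}^K$. Its values at $K$ distinct real numbers are independent, by the zero count used in Lemma A.1. Assign distinct real numbers to the parts, and let $\xi_i$ be the number assigned to the part containing $i$. We may take $\xi_1=0$.

Let $\mathbf J_l(\varepsilon_1,\dots,\varepsilon_l)$ be obtained from $\mathbf J$ by replacing each column with $i>l$ by $\boldsymbol\omega(\xi_i)\otimes\mathbf y_{ij}$. By hypothesis, $\mathbf J_0$ has independent columns. We show by induction that $\mathbf J_l$ has independent columns at some complex point.

Fix such a point $(\varepsilon_1,\dots,\varepsilon_{l-1})$ for $\mathbf J_{l-1}$, and put $\varepsilon_l=\lambda=\xi_l+\mathrm i y$. By Dirichlet's theorem on simultaneous approximation, we can let $y\to+\infty$ along a sequence on which $e^{\mathrm iE_ky}\to1$ for all $k$. The relation $\operatorname{erfc}z\sim e^{-z^2}/(\sqrt\pi z)$ holds as $z\to\infty$ in closed subsectors of $|\arg z|<3\pi/4$ (DLMF, §7.12). Therefore
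$$f_E(\lambda)=\frac{\varphi(\lambda)}{\lambda}\,e^{E\lambda-E^2/2}\,(1+o(1)),\qquad f_E'(\lambda)=-\varphi(\lambda)\,e^{E\lambda-E^2/2}.$$
Since $|\varphi(\lambda)|$ grows like $e^{y^2/2}$, the fixed values $f_E(\varepsilon_j)$ with $j<l$ are negligible. Hence
$$\frac{\lambda^2}{\varphi(\lambda)}\big(f_{E_k}[\lambda,\varepsilon_j]\big)_k\to\boldsymbol\omega(\xi_l)\quad(j<l),\qquad -\frac1{\varphi(\lambda)}\big(f_{E_k}[\lambda,\lambda]\big)_k\to\boldsymbol\omega(\xi_l).$$
Only the columns with $i=l$ depend on $\lambda$. After they are rescaled in this way, $\mathbf J_l$ converges to $\mathbf J_{l-1}$. Its columns are therefore independent for large $y$ in the sequence.

At $l=n$, some maximal minor of $\mathbf J$ is a nonzero entire function. It is then nonzero almost everywhere on $\mathbb R^n$.

For the last claim, we have $\xi_1=\xi_2=0$ and $(f_{E_k}[0,0])_k=-\varphi(0)\boldsymbol\omega(0)$. So $\mathbf J_2(0,0)$ equals $\mathbf J_0$ up to column scaling. Starting the induction there gives a minor that does not vanish identically on the hyperplane. ∎

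### A.4 Packing the stars

**Lemma A.3 (Packing).** Let $n,K,c$ be positive integers with $c\ge n$ and $Kc\ge n(n+1)/2$. Then $\{1,\dots,n\}$ can be split into $K$ possibly empty bins, each with sum at most $c$ and with at most $n/K+4\sqrt K$ elements.

*Proof.* We use induction on $n$; an empty set of numbers needs no packing. Replace $c$ by its least allowed value, $\max\{n,\lceil n(n+1)/(2K)\rceil\}$.

*Case $c\ge2n$.* Then $n(n+1)/(2K)>2n-1$. This forces $n\ge2$ and
$$4K<n+1+\frac{n+1}{2n-1}\le n+2 .$$
Put $n+1-k$ and $n-2K+k$ into bin $k$. There remain the numbers $1,\dots,n'$, where $n'=n-2K\ge2K-1$, and each bin has capacity $c'=c-(2n-2K+1)$ left. We have $Kc'\ge n'(n'+1)/2\ge Kn'$, so the induction hypothesis applies. Each bin ends with at most $2+n'/K+4\sqrt K=n/K+4\sqrt K$ elements.

*Case $c<2n$.* Here $n(n+1)/2\le Kc<2Kn$, so $n<4K$. A bin with $\nu$ elements and sum at most $c$ has $\nu^2/2<c<8K$. The bound on the number of elements is therefore automatic.

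Use one bin for each set $\{i,c-i\}$ with $c-n\le i<c/2$, omitting the number $0$. Each of these bins is exactly full. So the number $K'$ of remaining bins is nonnegative, and $K'c$ is at least the sum of the remaining numbers. These numbers are $1,\dots,n'$, where $n'=\max\{c-n-1,0\}<c/2<n$, together with $c/2$ if $c$ is even.

If $c$ is odd, apply the induction hypothesis with $K'$ bins. If $c$ is even, cut the remaining bins into $2K'$ halves of capacity $c/2$. Put $c/2$ into one half, and apply the induction hypothesis to the other $2K'-1$. ∎

### A.5 Independence within a bin

**Proposition A.4 (Independent stars).** Let $B\subseteq\{1,\dots,n\}$. Suppose that

(a) $\sum_{i\in B}i\le2n-1$, or

(b) the basis is separated and has at least $|B|$ $s$-shells.

Then, for almost every orthonormal basis of $\mathcal U$, the functions $\psi_i\psi_j$ with $i\in B$ and $j\le i$ are linearly independent.

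For (a), we first solve a model problem. Let $V=V_0\supset V_1\supset\cdots$ be a complete flag in a finite-dimensional real vector space, with $V_l$ of codimension $l$. A *system* is a linearly independent family of linear forms on $V$, consisting of a *chain* $x_1,\dots,x_p$ and *free forms* $z_1,\dots,z_q$, such that
$$V_l=\{x_1=\dots=x_l=0\}\quad\text{for }l\le p .$$
We allow $p=0$ and $q=0$. For $f,g\in V$, let $f*g$ be the vector with entries
$$x_i(f)x_i(g)\ \ (i\le p),\qquad x_i(f)x_{i+1}(g)+x_{i+1}(f)x_i(g)\ \ (i<p),\qquad z_a(f)z_a(g)\ \ (a\le q).$$
It is symmetric and bilinear in $f$ and $g$, and it has $\tau=\max\{2p-1,0\}+q$ entries.

**Lemma A.5 (Chain model).** Let $b_0>\dots>b_{\nu-1}\ge1$ be integers with $b_0\le p+q$ and $T:=\sum_l b_l\le\tau$. For all $(\chi_l)\in\prod_lV_l$ outside a proper algebraic subset, the vectors
$$\chi_l*\chi_{l'},\qquad0\le l<\nu,\quad l\le l'<l+b_l,\tag{4}$$
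are linearly independent.

*Proof.* It suffices to find one such choice. We use induction on $\nu$, the case $\nu=0$ being empty. Write $b=b_0$.

We first dispose of small $b$. If $p>b$ and $b\le2$, then $T\le b+1\le p$. We then declare all forms free, which preserves the hypotheses and only discards entries. If $p>b=3$, then $\tau\ge7$. We then replace $b$ by $4$, which preserves the hypotheses and only enlarges the family (4).

Now one of the three cases below holds. In each, we choose a vector $g\notin V_1$, a set $\Lambda$ of $b$ forms of the system, and a new system.

1. *$p=0$.* For a set $\Lambda$ of $b$ free forms, consider the subspace on which the other free forms vanish. As $\Lambda$ varies, these subspaces span $V$, so one of them is not contained in $V_1$. Choose $g$ in it, outside $V_1$, with $z(g)\ne0$ for all $z\in\Lambda$. The new system consists of the free forms outside $\Lambda$.

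2. *$1\le p\le b$.* Let $\Lambda$ consist of the chain and $b-p$ free forms. Choose $g$ on which the forms in $\Lambda$ equal $1$ and the others equal $0$. The new system has no chain. Its free forms are $x_{i+1}-x_i$ for $i<p$, and the free forms outside $\Lambda$.

3. *$4\le b<p$.* Put $h=p-b+3$, so that $4\le h<p$. Let $\Lambda=\{x_1,x_2\}\cup\{x_h,\dots,x_p\}$. Choose $g$ on which $x_1$ and $x_{h+1},\dots,x_p$ equal $1$ and all other forms equal $0$. The new chain is $x_2,\dots,x_h$. The new free forms are $z_1,\dots,z_q$ and the $b-4$ forms $x_{i+1}-x_i$ with $h<i<p$.

These choices have three properties.

- *The induction hypothesis applies on $V_1$.* The new forms are independent and vanish on $g$. Since $V=\mathbb Rg\oplus V_1$, they remain independent on $V_1$, and they form a system for the flag $V_1\supset V_2\supset\cdots$. Its product $*'$ has $\tau-b$ entries in each case; in case 3 the count is $2(h-1)-1+q+b-4$. The number of new forms is $\tau-b\ge T-b$ in cases 1 and 2, and $p+q-2\ge b-1$ in case 3. So the hypotheses hold for $b_1>\dots>b_{\nu-1}$.

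- *Each entry of $*'$ is a fixed linear combination of entries of $*$.* For a form $x_{i+1}-x_i$, this follows by expanding the product. The other entries are unchanged.

- *If $g*f=0$, then every form in $\Lambda$ vanishes on $f$.* A form that is nonzero on $g$ must vanish on $f$, by its own entry. If that form is $x_i$, the mixed entries then force its neighbours in the chain to vanish on $f$. This covers all of $\Lambda$.

Put $\chi_0=g$, and view $\Lambda$ as a surjection $V\to\mathbb R^b$. We have $\Lambda g\neq0$, and $V_1$ maps onto the quotient $\mathbb R^b/\mathbb R\Lambda g$, of dimension $b-1$. So for $l\ge1$ the image of $V_l$ in the quotient has dimension at least $b-l$. Choosing $\chi_{b-1},\dots,\chi_1$ in this order, we can make $\Lambda\chi_0,\dots,\Lambda\chi_{b-1}$ independent. This property therefore holds outside a proper algebraic subset of $\prod_{l\ge1}V_l$. Choose $(\chi_l)_{l\ge1}$ so that it holds together with the conclusion of the induction hypothesis for $*'$.

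Take a linear relation among the vectors (4). Its terms with $l=0$ add up to $g*f$, where $f$ is a combination of $\chi_0,\dots,\chi_{b-1}$. The same relation holds for $*'$, and $g*'f=0$. By the induction hypothesis, all coefficients with $l\ge1$ vanish. Hence $g*f=0$, so $\Lambda f=0$, and the coefficients with $l=0$ vanish too. ∎

**Proof of Proposition A.4.** Independence is the non-vanishing of a Gram determinant, which is a polynomial on $O(n)$. It is unaffected by rescaling an orbital, and changing one sign exchanges the two components of $O(n)$. So it suffices to find one orthogonal basis with the stated property.

(a) Write $B=\{b_0>\dots>b_{\nu-1}\}$.

*Step 1: polynomials.* Apply Lemma A.5 to $V=\mathbb R^n$, with the coordinates as the chain and $q=0$. Then $\tau=2n-1$. We may choose $\chi_l\in V_l\setminus V_{l+1}$ for $0\le l<n$. For $\eta>0$, put
$$\pi_l(t)=\sum_{i=1}^nx_i(\chi_l)\,\eta^{i^2}\,t^{n-i},$$
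a polynomial of degree $d_l=n-1-l$. For $2\le s\le2n$, divide the coefficient of $t^{2n-s}$ in $\pi_l\pi_{l'}$ by $\eta^{\lceil s^2/2\rceil}$. If $i+i'=s$, then
$$i^2+i'^2=\tfrac12\big(s^2+(i-i')^2\big),$$
so only the terms with $|i-i'|\le1$ survive as $\eta\to0$. The limits are exactly the entries of $\chi_l*\chi_{l'}$. Fix $\eta$ small enough that the products $\pi_l\pi_{l'}$ indexed as in (4) are independent.

*Step 2: orthogonal orbitals.* Choose a polynomial curve $\gamma$ in $\mathbb R^3$ through $n$ points at which the vectors $\mathbf v$ are independent. The analytic functions $\phi_\mu\circ\gamma$ are then independent, so their Wronskian is nonzero somewhere. After a shift of the parameter, it is nonzero at $t=0$. Hence $\mathcal U$ has a basis $e_0,\dots,e_{n-1}$ with
$$e_i(\gamma(t))=t^i+O(t^{i+1}).$$
Gram–Schmidt in the order $i=n-1,\dots,0$, without normalization, makes this basis orthogonal and keeps these expansions.

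Write $\pi_l=\sum_{i\le d_l}a_{li}t^i$. For $\zeta>0$, put
$$\theta_l=\sum_{i\le d_l}a_{li}\,\zeta^{d_l-i}e_i .$$
As $\zeta\to0$, we have $\theta_l\to a_{l,d_l}e_{d_l}\neq0$, and $\zeta^{-d_l}\theta_l(\gamma(\zeta t))\to\pi_l(t)$ for every $t$.

Orthogonalize in the order $l=0,1,\dots$, obtaining $\theta_l'=\theta_l+\sum_{k<l}\beta_{lk}\theta_k$. The coefficients $\beta_{lk}$ stay bounded, because the $\theta_l$ converge to a basis. Since $d_k>d_l$ for $k<l$, it follows that
$$\zeta^{-d_l}\theta'_l(\gamma(\zeta t))\to\pi_l(t)$$
as well. Independence of the products $\pi_l\pi_{l'}$ is witnessed by finitely many values of $t$. So, for small $\zeta$, the products $\theta'_l\theta'_{l'}$ indexed as in (4) are independent.

*Step 3: labels.* Put $\psi_{b_l}=\theta_l'$ for $l<\nu$. Assign $\theta'_\nu,\theta'_{\nu+1},\dots$ to the indices outside $B$, in increasing order. Among the indices $j\le b_l$, exactly $\nu-l$ lie in $B$. Therefore
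$$\{\psi_j:j\le b_l\}=\{\theta'_{l'}:l\le l'<l+b_l\},$$
and the products of Step 2 are the required ones.

(b) Elements of $\mathcal U$ and their products are finite combinations of the linearly independent functions
$$\mathbf r^{\beta}\,e^{-\alpha|\mathbf r|^2+2\mathbf k\cdot\mathbf r},\qquad(\alpha,\mathbf k,\beta)\in\mathbb R\times\mathbb R^3\times\mathbb Z_{\ge0}^3 .$$
Define the *label* of a nonzero combination as the lexicographically least triple that occurs in it. Labels add under multiplication, and functions with distinct labels are independent.

Every nonzero function of a shell has a label of the form $(\kappa,\beta)$, with the $\kappa$ of that shell. Separation makes the vectors $\kappa$ distinct. Gaussian elimination within each shell therefore gives a basis of $\mathcal U$ with $n$ distinct labels. Exactly one of these labels belongs to each $s$-shell. Gram–Schmidt in decreasing order of labels makes the basis orthogonal without changing any label. Index it so that the $\psi_i$ with $i\in B$ carry labels of $s$-shells.

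Suppose that $\psi_i\psi_j$ and $\psi_{i'}\psi_{j'}$ have the same label, where $i,i'\in B$, $j\le i$ and $j'\le i'$. By separation, the two unordered pairs of shells agree. If $i$ and $i'$ belong to the same shell, then $i=i'$, and cancelling its label gives $j=j'$. Otherwise $j'$ belongs to the shell of $i$, and $j$ to that of $i'$. Then $j'=i$ and $j=i'$, so $i\le i'\le i$, a contradiction. The products thus have distinct labels and are independent. ∎

### A.6 The grid threshold

**Proof of Theorem 3.5.** (i) Apply Lemma A.3 with $c=m_K$. Under (A),
$$\frac DK\le\frac{2n(n+1)}{n+2}\le2n-1,$$
so $m_K\le2n-1$ and every bin satisfies condition (a) of Proposition A.4. Under (B), every bin satisfies condition (b). Choose an orthonormal basis for which the conclusion of that proposition holds for all bins at once.

Each bin contains at most $m_K\le m$ products. So the hypothesis of Lemma A.2 holds for almost every choice of points, and we obtain one real Hamiltonian and one choice of points with no blind direction. At this configuration, some $D\times D$ minor of the Jacobian of the samples with respect to the entries of $\mathbf H$ is nonzero. This minor is analytic in $(\mathbf H,\mathbf r_1,\dots,\mathbf r_m)$, so it is nonzero almost everywhere.

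For almost every choice of points, the corresponding $D$ samples thus define an analytic map $G:\mathbb R^D\to\mathbb R^D$ that is a local diffeomorphism outside a closed null set. Preimages of null sets under $G$ are therefore null. By Sard's theorem, $G(\mathbf H^\star)$ is a regular value for almost every $\mathbf H^\star$. Its fibre is then discrete, and it contains all zeros of $\mathcal L$.

(ii) The parameters for which a twin exists form the projection of a $\sigma$-compact set. The same holds for the parameters at which $G(\mathbf H^\star)$ is a critical value. These sets are therefore measurable, and Fubini's theorem applies.

By (i) with $K-1$ energies, almost every $\mathbf H^\star$ is non-degenerate and has only countably many twins on $\mathbb R^3\times\{E_1,\dots,E_{K-1}\}$. For each of them, $N[\hat{\mathbf H}]-N[\mathbf H^\star]$ is a nonzero analytic function of $(\mathbf r,E)$, by Theorem 3.2(ii). It can vanish identically in $\mathbf r$ only for a null set of energies. Hence, for almost every $(\mathbf H^\star,E_K)$, there is no twin on $\mathbb R^3\times\{E_1,\dots,E_K\}$.

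Now apply (i) with $K$ energies and the first $m-1\ge m_K$ points. For almost every $(\mathbf H^\star,E_K,\mathbf r_1,\dots,\mathbf r_{m-1})$, this smaller grid has only countably many twins. By the previous paragraph, each of them differs from $\mathbf H^\star$ on some slice $E_k$, and so is detected by almost every $\mathbf r_m$. Almost every $\mathbf r_m$ therefore removes them all.

The quadratic lower bound holds near $\mathbf H^\star$ because the derivative is injective. On the rest of a closed ball it follows from compactness, since $\mathcal L$ is continuous and positive there.

(iii) If $m<m_K$, then $m<n$ or $mK<D$, and Proposition 3.1 applies. ∎

**Proof of Corollary 4.1.** For $n\ge181$, we have $D\ge16{,}471>256\cdot64$, and Proposition 3.1(b) applies. For $n\le180$, both $63$ and $64$ satisfy (A), and $m_{64}\le255$. Theorem 3.5 then gives the statements for fixed energies.

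It remains to treat the anchored grid for $n\le180$. In this range, $m_{64}\le2n-2$. Take the partition of Lemma A.3 with $c=m_{64}$, and move the number $1$ into the bin that contains $2$. Every bin now has sum at most $\min\{256,2n-1\}$.

Form $\mathbf J$ with the offsets $e_k$ as energies. By Proposition A.4(a) and the last claim of Lemma A.2, its columns are independent for almost every orthonormal basis, almost every choice of points, and almost every $\boldsymbol\varepsilon$ with $\varepsilon_1+\varepsilon_2=0$.

Label the HOMO and LUMO of the reference by $1$ and $2$. Then $\boldsymbol\varepsilon=\boldsymbol\varepsilon^\star-\mu\mathbf 1$ lies in this hyperplane, and $\mathbf J(\boldsymbol\varepsilon)$ is the response on the anchored grid. The map from $(\boldsymbol\varepsilon,\mu,\text{orbitals})$ to $\mathbf H^\star$ is a smooth map between manifolds of dimension $D$, so it sends null sets to null sets. The exceptional references and points therefore form a null set. ∎

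## B Limitations and Future Work

The results concern exact arithmetic. The constant in Theorem 3.5(ii) depends on the reference and the grid, and it can be extremely small when orbital energies lie far from the sampled window. We prove nothing about conditioning or about the course of training, and we report no experiments.

Theorem 3.2 covers every non-degenerate reference. Theorem 3.5 excludes a null set, which could contain symmetric molecules. Points taken from a quadrature grid could also be exceptional, although an arbitrarily small random displacement avoids this. For a given molecule and grid, the absence of blind directions can be decided from the rank of $\mathbf J$.

Two questions remain open. The first is when the extra point and the random energy in Theorem 3.5(ii) can be removed. The second is the exact threshold for a given basis when $K$ is not admissible.
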